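\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The adaptive gradient method at degenerate tensor eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive gradient (AG) method of Yu, Yu, Xu and Song computes generalized
tensor eigenpairs with a secant stepsize and backtracking. Its known linear rate
needs a nonsingular Hessian, yet its largest reported gain over the power method
occurs where the Hessian is zero. We prove that AG converges linearly, uniformly in
the initial data near an eigenpair, if and only if
$(\lambda-f)\|H\|\le C\|g\|^2$ there. We then study a class of quartic valleys in
which this condition fails. For backtracking factors such as $0.9$, the error of
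every convergent run decays either linearly or exactly at the order $k^{-2}$. Slow
runs exist, but their initial data form a null set. The mechanism is a five-step
cycle in which the secant rule and the line search together produce exponentially
growing stepsizes.

{\bf Keywords:} Tensor eigenvalue, Degenerate eigenpair, Gradient method, Secant
stepsize, Linear convergence.
\end{abstract}

\section{Introduction}

Let $\A=(a_{i_1\cdots i_m})$ be a real symmetric tensor of even order $m$ and
dimension $n$. It defines the form
$\A x^m=\sum a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$, whose gradient is written
$m\A x^{m-1}$. Let $\B$ be another such tensor, with $\B x^m>0$ for $x\ne0$. A real
pair $(\lambda,x)$ with $x\neq0$ is a {\bf generalized eigenpair} \cite{CPZ} if
\[
\A x^{m-1}=\lambda\,\B x^{m-1}.
\]
The choices $\B x^m=\|x\|^m$ and $\B x^m=\sum x_i^m$ give the Z- and H-eigenpairs of
Qi \cite{Qi} and Lim \cite{Lim}. Unit eigenvectors are the critical points of
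\[
f(x)=\frac{\A x^m}{\B x^m},\qquad x\in\Sp ,
\]
and the gradient $g=\nabla f$ is tangent to the sphere.

Kolda and Mayo \cite{KM} maximize $f$ by a shifted power method, GEAP. Yu, Yu, Xu
and Song \cite{YYXS} proposed the AG method and proved a linear rate under the
second order sufficient condition. Nondegeneracy is the usual hypothesis in this
subject, and it holds for the Z-eigenvectors of a generic tensor \cite{Hu}. It can
fail for very simple sparse tensors. In Example 5 of \cite{YYXS}, the H-eigenproblem
of a diagonal tensor, the Hessian at the maximizer is zero. On that example GEAP
never stops within 500 iterations, while AG needs about 15. This suggests a question
that does not seem to have been considered:
\begin{quote}
\emph{At which degenerate eigenpairs does AG converge linearly, and how does it
produce the unbounded stepsizes that this requires?}
\end{quote}

Theorem \ref{T1} gives a necessary and sufficient condition for a linear rate that
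is uniform in the initial data. It applies to every eigenpair of every pair
$(\A,\B)$, and it covers the parameters used in \cite{YYXS}. It shows that a uniform
gain over bounded stepsizes is possible only where the Hessian vanishes entirely.
Typical runs can do much better than this suggests. In a class of quartic valleys,
where the Hessian is singular but nonzero, Theorem \ref{T2} shows that only two
rates occur, and Theorem \ref{T3} shows that almost every run has the linear one.
These two theorems need a backtracking factor larger than the value $1/2$ used in
the experiments of \cite{YYXS}.

Throughout, $(\lambda,x^*)$ is an eigenpair with $\|x^*\|=1$, and
\[
\phi=\lambda-f,\qquad G=\nabla\phi=-g .
\]
We write $H(x)$ for the Hessian of $\phi$ on the sphere, an operator on $x^\perp$.
The derivative of $G$ along a tangent vector $\xi$ is $H\xi-(G^T\xi)x$. A subscript
$k$ denotes the value at the $k$th iterate, and \emph{linear convergence} means
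$\phi_k\le Ce^{-ck}$. The positive constants $c,C$ may change from line to line.
We write $X\asymp Y$ for $cY\le X\le CY$, and $X\sim Y$ for $X/Y\to1$. Since $\phi$
is analytic, the \L ojasiewicz inequality \cite{Loj} gives $\vartheta\in(0,1)$ with
\begin{equation}\label{loj}
|\phi|^{\vartheta}\le C\|G\|\quad\text{near }x^*.
\end{equation}

Section 2 recalls the methods and the related results. Section 3 treats uniform
convergence, Section 4 the two rates in a valley, and Section 5 the exceptional
set. Examples and concluding remarks follow.

\section{Some existing gradient methods}

\subsection{Gradient methods with bounded stepsize}

The GEAP update is the normalization of $x_k+g_k/(m(f(x_k)+\varsigma_k))$, where
$\varsigma_k\ge0$ is the shift. Near an eigenpair with $\lambda>0$ it is therefore a
gradient method with bounded stepsizes. Such a method gains $O(\|g_k\|^2)$ per step,
so a uniform linear rate requires the Polyak--\L ojasiewicz inequality
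$\phi\le C\|g\|^2$. For fixed stepsizes this inequality is also sufficient; see
\cite{AKZ}.

\subsection{Gradient method with secant stepsize}

We study the AG method with the trial stepsize of \cite[Section 4]{YYXS}.

\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 1: AG method \cite{YYXS}}}\\
Given $x_0\in\Sp$, $\hat\alpha_0>0$, $\rho\in(0,\frac12)$ and $\beta\in(0,1)$.\\
\textbf{While} $g_k\ne0$ \textbf{do}\\
\textbf{1:} Put $x_k(\alpha)=\sqrt{1-\alpha^2\|g_k\|^2}\,x_k+\alpha g_k$. Let
$\alpha_k$ be the first of $\hat\alpha_k,\beta\hat\alpha_k,\beta^2\hat\alpha_k,\dots$
that satisfies $\alpha\|g_k\|<1$ and
\begin{equation}\label{arm}
f(x_k(\alpha))\ge f(x_k)+\rho\alpha\|g_k\|^2 .
\end{equation}
\textbf{2:} Set $x_{k+1}=x_k(\alpha_k)$ and
$\hat\alpha_{k+1}=\|x_{k+1}-x_k\|/\|g_{k+1}-g_k\|$.\\
\textbf{End while}\\
\noindent\rule{\textwidth}{1pt}

In \cite{YYXS} an infeasible trial value is truncated to $1/\|g_k\|$, whereas here
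it is rejected. This difference matters only in the last step of the proof of
Theorem \ref{T3}. The secant is well defined, because
$(g_{k+1}-g_k)^Tx_{k+1}=-\alpha_k\|g_k\|^2$. Since $g$ is Lipschitz on the sphere,
$\alpha_k\ge c$ for $k\ge1$, and hence $g_k\to0$. We call step $k$ \emph{free} if
$\alpha_k=\hat\alpha_k$ and a \emph{cut} otherwise. We put $\gamma=1-\rho$.

Where the curvature is positive, $\hat\alpha_k$ is the geometric mean of the two
Barzilai--Borwein steps \cite{BB}. Dai, Al-Baali and Yang \cite{DAY} analysed it on
strictly convex quadratics without a line search. The device of following the ratio
of two gradient components, used in Section 4, comes from these papers. Recent sharp
results on Barzilai--Borwein dynamics \cite{LJH,YY} concern nonsingular Hessians.

\subsection{Gradient methods with long steps}

Mei et al.\ \cite{Mei} obtained linear rates at flat minima by dividing the gradient
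by a known local smoothness coefficient. The sufficiency half of Theorem \ref{T1}
uses the same idea, with the secant supplying that coefficient.

Davis, Drusvyatskiy and Jiang \cite{DDJ} treat valleys with fourth-order growth by
interlacing short steps with Polyak steps. Their method needs
$O(\log^2(1/\epsilon))$ iterations when the optimal value is known, and one more
logarithmic factor when only a bound on it is known. Davis and Drusvyatskiy
\cite{DD} give a variant for convex functions. The valleys considered below form a
smaller class than that of \cite{DDJ}. In this class we determine the behaviour of
a monotone rule that is given neither the optimal value nor a schedule, and find
that it almost always needs only $O(\log(1/\epsilon))$ iterations.

\section{Uniform linear convergence}

A run that stops at a critical point is regarded as remaining there.

\begin{theorem}\label{T1}
For any $\rho\in(0,\frac12)$ and $\beta\in(0,1)$ the following are equivalent.
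\begin{enumerate}
\item[(i)] There is $C$ such that, at all points near $x^*$ with $\phi>0$,
\begin{equation}\label{S}
\phi\,\|H\|\le C\|g\|^2 .
\end{equation}
\item[(ii)] There is $N$ such that $\phi_N\le\frac12\phi_0$ for all $x_0$ near $x^*$
with $\phi_0>0$ and all $\hat\alpha_0>0$.
\end{enumerate}
If they hold, every run that converges to $x^*$ does so linearly.
\end{theorem}

\begin{proof}
Assume (i). On $\{\phi>0\}$ put $\ell=\phi/\|G\|$, which tends to $0$ at $x^*$ by
(\ref{loj}). By (\ref{S}) the derivative of $G$ has norm at most $C\|G\|/\ell$. So
$\log\phi$ and $\log\|G\|$ have gradients $O(1/\ell)$, and $\ell$ has a bounded
gradient. Hence there is $\delta>0$ with the following property for $x$ near $x^*$.
On the geodesic ball of radius $2\delta\ell(x)$ about $x$, the quantities $\phi$,
$\|G\|$, $\ell$ change by a factor at most $2$, and $G$ has Lipschitz constant
$C\|G(x)\|/\ell(x)$. After decreasing $\delta$, every step with
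$\alpha\|G\|\le\delta\ell$ satisfies (\ref{arm}).

If $\alpha_k\|G_k\|\ge\delta\ell_k$, then $\phi_{k+1}\le(1-\rho\delta)\phi_k$.
Otherwise $x_{k+1}$ lies in the ball, so
$\hat\alpha_{k+1}\|G_{k+1}\|\ge c\ell_{k+1}$ and
$\alpha_{k+1}\|G_{k+1}\|\ge\min(c,\beta\delta)\ell_{k+1}$. In both cases
$\phi_{k+2}\le(1-c)\phi_k$, which proves the last assertion. As long as
$\phi_{k+1}>0$, (\ref{arm}) gives $\alpha_k\|G_k\|\le\ell_k/\rho$. Thus any fixed
number of iterates stay near $x^*$ if $x_0$ is close enough, unless $\phi$ becomes
nonpositive first. This proves (ii).

Now suppose that (i) fails, and take $y_j\to x^*$ with $\phi(y_j)>0$ along which
$\phi\|H\|/\|g\|^2\to\infty$. Identify $y_j^\perp$ isometrically with
$\mathbb{R}^{n-1}$. For $z\in y_j^\perp$,
\[
\phi(y_j+z)-\phi(y_j)=Y_j(z)/\B(y_j+z)^m,
\]
where $Y_j$ is a polynomial of degree at most $m$ and $Y_j(0)=0$. As $f$ is not
constant, the $Y_j$ stay away from the zero polynomial. Choose $R_j\to0$ with
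$\max_{\|z\|\le1}|Y_j(R_jz)|=\phi(y_j)$. Along a subsequence,
\[
\psi_j(z)=\phi(y_j+R_jz)/\phi(y_j)
\]
converges locally uniformly, with all derivatives, to a nonconstant polynomial
$\Psi$ with $\Psi(0)=1$. Since
$\|\nabla^2\psi_j(0)\|/\|\nabla\psi_j(0)\|^2\to\infty$, we have $\nabla\Psi(0)=0$.
Let $P$ be the lowest homogeneous part of $\Psi-1$, of degree $d\ge2$.

Consider Algorithm 1 in flat space, as a minimization method. Call a finite run
\emph{regular} if its gradients and their consecutive differences are nonzero and
each trial step passes the decrease test strictly. The algorithm commutes with
dilations of space and increasing affine changes of the objective. By continuity, a
regular run persists under a small $C^1$ change of the objective, and also when flat
space is replaced by a sphere of large radius. Fix $N$.

\emph{Case 1: $d\ge3$, or $P$ takes a negative value.} Let the unit vector $w$
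minimize $P$ on the unit sphere if that minimum is negative, and maximize $P$
otherwise. Then $\nabla P(w)=dP(w)w\ne0$. Start at $w$ with a small trial step. If
$P(w)<0$, the iterates move outward along the ray, on which $P$ is strictly concave,
so the run is regular. If $P(w)>0$, they move inward. Since $P''$ is increasing on
the ray, each secant step is no longer than the Newton step, which is the fraction
$1/(d-1)$ of the distance to $0$. Each step therefore gains at least half of its
first-order gain, and the run is again regular. Now
$\delta^{-d}(\Psi(\delta z)-1)\to P(z)$ as $\delta\to0$. So $\Psi$, and then $\psi_j$
for large $j$, has a regular run of $N$ steps with all values in $(0.9,1.1)$. The
corresponding runs on the sphere contradict (ii).

\emph{Case 2: $P(z)=\frac12z^TLz$ with $L$ positive semidefinite.} By the implicit
function theorem there are $z_j\to0$ with $\nabla\psi_j(z_j)\in\ker L$. The norms
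$\delta_j$ of these gradients tend to $0$ and are positive by (\ref{loj}). Along a
subsequence,
\[
\delta_j^{-2}\bigl(\psi_j(z_j+\delta_jz)-\psi_j(z_j)\bigr)\to w^Tz+\tfrac12z^TLz,
\qquad Lw=0,\quad\|w\|=1 .
\]
Take a unit vector $e$ with $Le=\kappa e$, $\kappa>0$. Start where the gradient of
the limit is $w+e/\sqrt3$, with trial step $2/\kappa$. The gradients alternate
between $w\pm e/\sqrt3$, every secant step equals $2/\kappa$, and every step gains
$3/4$ of its first-order gain. This run is regular. Along the corresponding runs on
the sphere $\phi_N/\phi_0\to1$, which contradicts (ii).
\end{proof}

If the lowest Taylor form of $\phi$ at $x^*$ has degree $d$ and no nonzero real
critical point, then (\ref{S}) holds. Indeed, its left side is
$O(\|x-x^*\|^{2d-2})$ and $\|g\|\asymp\|x-x^*\|^{d-1}$. This includes every
eigenpair when $n=2$. On the other hand, if $H(x^*)\ne0$, then (\ref{S}) is just the
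Polyak--\L ojasiewicz inequality.

\section{Two rates in a quartic valley}

Let $E$ and $K$ be the range and the kernel of $H(x^*)$, both nonzero. Use the
coordinates
\[
x=\sqrt{1-\|u\|^2-\|v\|^2}\,x^*+u+v,\qquad u\in E,\quad v\in K,\quad r=\|v\|.
\]
We assume that the Taylor expansion of $\phi$ has the form
\begin{equation}\label{V}
\phi=\tfrac12h(v)\|u\|^2+Q(v)+O\bigl(\|u\|^3+\|u\|^2r^2+\|u\|r^3+r^5\bigr),
\end{equation}
where $h$ is affine, $h(0)>0$, and $Q$ is a positive definite quartic form.

When $H(x^*)$ has rank one, which is the only possibility here if $n=3$, condition
(\ref{V}) says that $\phi\ge c\|x-x^*\|^4$ and that the third derivative of $\phi$
vanishes on $K\times K\times E$. The second condition holds whenever $\phi$ is
locally geodesically convex, by the argument of \cite[Lemma 3.1]{DD}. Under
(\ref{V}), inequality (\ref{S}) fails on $\{u=0\}$.

\begin{theorem}\label{T2}
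Assume (\ref{V}) and $2\beta\gamma>1$. An infinite run that converges to $x^*$
either converges linearly, or has bounded stepsizes and $\phi_k\asymp k^{-2}$.
\end{theorem}

We call runs of the second kind \emph{slow}. For the proof, rescale $f$ so that
$h(0)=1$. Let $\Pi(x)$ be the spectral projector of $H(x)$ for the eigenvalues near
$1$; it is analytic in $x$. Put
\[
a=\Pi G,\qquad b=G-a .
\]
By (\ref{V}), $a=u+O(\|u\|\,\|x-x^*\|+r^3)$, so $\phi\asymp\|a\|^2+r^4$. Let $V$ be
the set of points near $x^*$ with $r>0$ and $\|a\|\le r^2$. On $V$ we have
$u=O(r^2)$, $G=\nabla_u\phi+\nabla Q(v)+O(r^4)$ and, in the coordinates $(u,v)$,
\[
H=\begin{pmatrix}h(v)I+O(r^2)&O(r^2)\\O(r^2)&\nabla^2Q(v)+O(r^3)\end{pmatrix}.
\]
Hence the range of $\Pi$ is within $O(r^2)$ of $E$, and
\begin{equation}\label{ab}
\begin{gathered}
b=\nabla Q(v)+O(r^4),\qquad Ha=ha+O(r^2\|a\|),\\
\|Hb\|=\|\nabla^2Q(v)\nabla Q(v)\|+O(r^6).
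\end{gathered}
\end{equation}
In particular $\|b\|\asymp r^3$. On $V$ define
\[
t=\frac{\|a\|}{\|b\|},\qquad s=\frac{\|a\|}{\|G\|}=\frac{t}{\sqrt{1+t^2}},\qquad
\mu=\frac{\|Hb\|}{\|G\|}=O(r^2).
\]

Fix an infinite run converging to $x^*$. Then $\phi_k>0$, and (\ref{arm}) gives
$\rho\alpha_k\|G_k\|^2\le\phi_k$. So at an iterate in $V$, both $\alpha_k$ and
$\alpha_k/\beta$ lie in the range
\begin{equation}\label{range}
\alpha(1+t^2)\le C_0r^{-2}.
\end{equation}

\begin{lemma}\label{L1}
Let $x\in V$, let $\alpha>0$ satisfy (\ref{range}), and mark the quantities after
this step by $+$. Put $\eps=r^3(1+t+\alpha t+\alpha r)+r^2s$. Then
$\eps=O(rs+r^2)$, and
\begin{enumerate}
\item[(a)] $a^+=(1-\alpha h)a+O(\alpha\|G\|\eps)$ and
$v^+=v-\alpha\nabla Q(v)+O(\alpha\|G\|r)$;
\item[(b)] $1/\hat\alpha^+=\sqrt{h^2s^2+\mu^2}+O(\eps)$;
\item[(c)] $\phi-\phi^+=\alpha\|G\|^2(1-\frac12\alpha S)$ with $S=s^2+O(rs+r^2)$.
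Thus (\ref{arm}) holds if and only if $\alpha S\le2\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=\alpha\|G\|$. From (\ref{range}) and $t=O(1/r)$ we get $\sigma=O(r)$ and
the bound on $\eps$. Also $\|G\|+\sigma(s+r)=O(\eps)$. Let $\Gamma$ be the unit speed
great circle from $x$ in the direction $\xi=-G/\|G\|$, so that
$x^+=\Gamma(\arcsin\sigma)$.

Let $F$ be either of the $\mathbb{R}^n$-valued maps $G$ and $a$. On the great
subsphere $\{u=0\}$ we have $F=O(r^3)$, so the covariant Hessian of $F$ at $x^*$
vanishes on $K\times K$. Along our arc, $\Gamma$ is within $O(r)$ of $x^*$ and
$\Gamma'$ is within $O(s+r)$ of $K$. Hence $(F\circ\Gamma)''=O(s+r)$. It follows that
on the whole arc
\[
(G\circ\Gamma)'=H\xi+O(\eps),\qquad (a\circ\Gamma)'=-ha/\|G\|+O(\eps).
\]
Integrating gives the formula for $a^+$ and $G^+-G=-\alpha HG+O(\sigma\eps)$. Since
$Ha\perp Hb$ and $\|x^+-x\|=\sigma(1+O(\sigma^2))$, (b) follows. The formula for
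$v^+$ is the projection of the update on $K$. Finally
$(\phi\circ\Gamma)''=\xi^TH\xi+O(\eps)=s^2+O(rs+r^2)$, and integrating twice gives (c).
\end{proof}

The next lemma describes the five-step cycle. A cut is followed by two steps of size
almost exactly $1/h$, which nearly remove $a$. The secant then measures a very small
curvature, and two long steps follow. These restore $a$ and force the next cut.

\begin{lemma}\label{L2}
Consider a sequence of cuts at points of $V$, with indices tending to infinity,
along which $T:=t\to\infty$ and $rT\to0$. Number the iterates so that the cut is
step $0$. Then eventually $x_5\in V$, step $5$ is a cut, and
\begin{equation}\label{five}
r_5\asymp r,\qquad\alpha_4\asymp\min(T^3,r^{-2}),\qquad
t_5\asymp\min\bigl(T,(rT)^{-2}\bigr).
\end{equation}
If also $T^3r^2\to0$, then $r_5\sim r$ and $t_5\ge(2-o(1))T$.
\end{lemma}

\begin{proof}
Put $\theta=\alpha_0-1$. Since $\alpha_0$ is accepted and $\alpha_0/\beta$ is
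rejected, Lemma \ref{L1}(c) gives $2\beta\gamma-1-o(1)\le\theta\le1$. So $\theta$ is
bounded away from $0$. We apply Lemma \ref{L1} step by step. Each of the steps
$0,\dots,3$ will have length $O(Tr^3)=o(r^2)$. Over these steps $\|b\|$ changes by a
factor $1+o(1)$, and $h$ changes by $o(T^{-2})$.

\emph{Steps 0 and 1.} Here $\eps,\mu=O(r^2)=o(T^{-2})$. We get $t_1\sim\theta T$ and
$h\hat\alpha_1-1\sim1/(2T^2)$. Step 1 is free because $2\gamma>1$. It gives
\[
t_2\sim\frac{\theta}{2T},\qquad h\hat\alpha_2-1\sim\frac1{2\theta^2T^2}.
\]

\emph{Step 2.} This step is free for the same reason, and
$\eps_2=O(r^3+r^2/T)=o(T^{-3})$. Hence
\[
t_3\sim\frac1{4\theta T^3},\qquad\hat\alpha_3\sim\frac{2T}{\theta}.
\]

\emph{Step 3.} This step is free because $\hat\alpha_3(s_3^2+r^2)\to0$, and
$\eps_3=o(T^{-3})$. Hence
\[
t_4\sim\frac1{2\theta^2T^2},\qquad\hat\alpha_4\sim(t_3^2+\mu_3^2)^{-1/2}.
\]

\emph{Step 4.} We have $\hat\alpha_4s_4^2=O(1/T)$, so every
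$\alpha\le\min(\hat\alpha_4,cr^{-2})$ satisfies (\ref{arm}). Together with
(\ref{range}) this gives $\alpha_4\asymp\min(T^3,r^{-2})$. As
$\eps_4=O(rs_4+r^2)=o(s_4)$, we get $\|a_5\|\sim\alpha_4\|a_4\|$.

The step has length $O(r)$, so $r_5=O(r)$. For a lower bound, write $v=v_4$. Euler's
identity gives
\[
\nabla^2Q(v)v_5=3\nabla Q(v)-\alpha_4\nabla^2Q(v)\nabla Q(v)+O(r^4).
\]
By (\ref{ab}) and $\alpha_4\mu_3\le1+o(1)$, the right side has norm at least
$(2-o(1))\|\nabla Q(v)\|$. Hence $r_5\ge cr$, and $t_5\asymp\alpha_4/T^2$. This proves
(\ref{five}). Since $\min(T,(rT)^{-2})\le r^{-2/3}$, we have $x_5\in V$. Both $t_5$
and $\hat\alpha_5\ge cT^2$ tend to infinity, so step 5 is a cut.

If $T^3r^2\to0$, then step 4 is free, $\alpha_4\sim4\theta T^3$ and $r_5\sim r$. Thus
$t_5\sim2T/\theta$.
\end{proof}

\begin{lemma}\label{L3}
There is $M\ge10$ such that the run converges linearly if infinitely many cuts
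satisfy
\begin{equation}\label{high}
x\in V,\qquad M\le t\le 1/(Mr).
\end{equation}
\end{lemma}

\begin{proof}
Put $z=t^3r^2$. By Lemma \ref{L2} there is $z_0>0$ such that, for all large $M$,
every late cut with (\ref{high}) is followed by a cut five steps later and satisfies
(\ref{five}) with constants independent of $M$. Moreover $t_5\ge\frac32t$ and
$z_5\ge2z$ if $z\le z_0$. If $z>z_0$, then $t_5\ge c\min(r^{-2/3},M^2)\ge M$ for large
$M$ and small $r$. In both cases $t_5\le Cr^{-2/3}$. So step 5 again satisfies
(\ref{high}), and the cycle repeats forever.

After the first cycle $z\le C$ at these cuts, and then $z>z_0$ implies
$z_5\asymp z$. Since $z$ at least doubles when $z\le z_0$, it is eventually bounded
below. From then on $\alpha_4\ge cr^{-2}$ in every cycle. By (\ref{arm}) this step
decreases $\phi$ by at least $cr^4\asymp\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
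Suppose that the convergence is not linear. Then only finitely many cuts satisfy
(\ref{high}). Call a sequence $k_j\to\infty$ \emph{stalling} if
$\phi_{k_j+i}/\phi_{k_j}\to1$ for every $i\in\mathbb{Z}$. Such a sequence exists,
since otherwise $\limsup\phi_{k+N}/\phi_{k-N}<1$ for some $N$.

Take any stalling sequence and abbreviate $k_j+i$ to $i$. By (\ref{arm}),
$\alpha_i\|G_i\|^2=o(\|a_i\|^2+r_i^4)$. Since $\alpha_i\ge c$, this gives $x_i\in V$
and $\alpha_i(1+t_i^2)=o(r_i^{-2})$. The steps have length $o(r)$, so
$\|b_{i+1}\|\sim\|b_i\|$. Pass to a subsequence along which each step has a fixed
type and $t_i\to\tau_i\in[0,\infty]$. Lemma \ref{L1} gives
$\alpha_is_i^2\le2\gamma+o(1)$ for every $i$, and
\begin{align*}
\alpha_is_{i-1}&\to1&&\text{if step $i$ is free},\\
\alpha_is_i^2&\ge2\beta\gamma-o(1),\quad\tau_i\le M&&\text{if step $i$ is a cut}.
\end{align*}

\emph{An upper bound for $\tau_i$.} If $\tau_i>M$, then step $i$ is free. So
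eventually $s_{i-1}\ge0.49$, $\alpha_{i-1}\le9$ and $t_i\le9t_{i-1}$. Suppose that
$\tau_0>81M$. Then $\tau_{-1},\tau_{-2}>M$, and $\eps_{-1},\eps_{-2}=O(r^2)$. By
Lemma \ref{L1}(a,b),
\[
t_0\le(1+o(1))\,t_{-1}\Bigl(\frac1{2t_{-2}^2}+O(r^2)\Bigr)\le\frac{9}{2M}+o(1),
\]
a contradiction. By shifting the index, $\tau_i\le81M$ for all $i$.

\emph{A lower bound for $\tau_i$.} The relations above now give
$\liminf\alpha_i\ge1+\kappa$, where $\kappa\in(0,1)$ depends only on $M$ and
$\beta\gamma$. Also $\eps_i=o(t_i+r^2)$, so
\begin{equation}\label{rec}
t_{i+1}=(1+o(1))(\alpha_i-1)t_i+o(\alpha_ir^2).
\end{equation}
In particular $\tau_{i+1}\ge\kappa\tau_i$. Suppose that $\tau_0<\kappa^4/10$. Then
$\tau_{-4},\dots,\tau_0<1/10$. A cut at $i\in\{-3,-2,-1\}$ would have
$\alpha_i-1\ge t_i^{-2}$ and hence $\tau_{i+1}\ge10$. So these three steps are free.
For $i=-3,-2$ we then have $s_i\sim1/\alpha_{i+1}$, so $r^2=o(t_i)$ and the last term
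in (\ref{rec}) can be absorbed. Therefore
\[
t_{-1}\sim(\alpha_{-3}-1)\cdot(\alpha_{-2}-1)t_{-3}\ge9\cdot0.9-o(1),
\]
again a contradiction. Thus along every stalling sequence all limit points of $t_i$
lie in $I=[\kappa^4/10,81M]$.

\emph{Passing to the whole run.} Suppose that $t_{k-1}$ and $t_k$ lie in a fixed
compact subset of $(0,\infty)$ and $k$ is large. By Lemma \ref{L1}, $\alpha_k$ lies
in a fixed compact subset of $(1,\infty)$, $t_{k+1}$ lies in a fixed compact subset
of $(0,\infty)$, and
\begin{equation}\label{slow}
\phi_k-\phi_{k+1}\asymp\|G_k\|^2\asymp\phi_k^{3/2}.
\end{equation}
Let $I'=[\kappa^4/20,82M]$. Suppose that for infinitely many $k$ either $x_k\notin V$
or $t_k\notin I'$, and let $l_j$ be the first such index after $k_j$. Then
$l_j-k_j\to\infty$. Applying the preceding observation repeatedly shows that $(l_j)$
is stalling. So $t_{l_j}\in I'$ for large $j$, a contradiction. Hence $t_k\in I'$ for
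all large $k$. The stepsizes are then bounded, and (\ref{slow}) gives
$\phi_{k+1}^{-1/2}-\phi_k^{-1/2}\asymp1$.
\end{proof}

\section{Linear convergence from almost every start}

\begin{theorem}\label{T3}
Assume (\ref{V}), $\rho\le1/20$ and $\beta(1-\rho)\ge4/5$. Then slow runs exist, but
the set of $(x_0,\hat\alpha_0)\in\Sp\times(0,\infty)$ that generate them has
Lebesgue measure zero.
\end{theorem}

For instance, $\rho=0.001$ and $\beta=0.9$ are admissible. If $\lambda$ is the largest
eigenvalue, every accepted step satisfies $\alpha\|G\|\le\phi/(\rho\|G\|)$, which is
small near $x^*$. As $x^*$ is a strict maximizer and an isolated critical point,
every run that starts close to $x^*$ then converges to it. By Theorems \ref{T2} and
\ref{T3}, almost all of these runs converge linearly.

To prove the theorem we show that the iteration expands volume on the slow states by
more than its multiplicity. Put
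\[
\chi(t)=\sqrt{1+t^{-2}}=\frac1s,\qquad p(t)=\chi-1=\frac1{t^2(1+\chi)},
\]
and $q(t)=tp(t)=\sqrt{1+t^2}-t$. These three functions are decreasing, and
$d\log p/d\log t=-(1+s)$.

Let $\Phi(x,\alpha)=(x^+,\hat\alpha^+)$ be the map that performs one step and
computes the next trial value. The vector $v$ and the projection $a_E$ of $a$ on $E$
are analytic coordinates near $x^*$. Write
\[
v=rw,\qquad a_E=t\,r^3\|\nabla Q(w)\|\,\nu,
\]
with unit vectors $w\in K$ and $\nu\in E$. This changes the meaning of $t$ only by a
factor $1+O(r)$. The vectors $G$, $x^+-x$, $G^+-G$ and $a^+$ are analytic in
$(r,w,\nu,t,\alpha)$ and divisible by $r^3$. For $t>0$ and $\alpha>1$ the quotients do
not vanish at $r=0$. So $\Phi$ extends analytically to $r=0$, with $r^+=r+O(r^3)$ and
\begin{equation}\label{blow}
\Phi(0,w,\nu,t,\alpha)=\bigl(0,\,w,\,-\nu,\,(\alpha-1)t,\,\chi(t)\bigr).
\end{equation}
At $r=0$ the absolute Jacobian of $\Phi$ equals that of its last two components, and
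it is nonzero. The map (\ref{blow}) is injective. Hence each power of $\Phi$ is
injective on a neighbourhood of any compact subset of $\{r=0,\ t>0,\ \alpha>1\}$.

By the proof of Theorem \ref{T2}, along a slow run $(t_k,\alpha_k)$ eventually stays
in a compact subset of $(0,\infty)\times(1,\infty)$. By Lemma \ref{L1}, any limit of
its shifts is a bounded \emph{model orbit}. By this we mean a sequence with
$t_{i+1}=(\alpha_i-1)t_i$ in which, writing $\chi_i=\chi(t_i)$, each step is
\begin{align*}
\text{free:}&\quad\alpha_i=\chi_{i-1}\le2\gamma\chi_i^2,\quad\text{or}\\
\text{a cut:}&\quad\chi_{i-1}\ge2\gamma\chi_i^2,\quad\alpha_i=\omega\chi_i^2
\ \text{ for some }\omega\in[2\beta\gamma,2\gamma].
\end{align*}
Our hypotheses give $2\gamma\ge1.9$ and $[2\beta\gamma,2\gamma]\subset[1.6,2]$. Define
the rectangle
\[
R=\bigl\{(t_0,\omega):\ \chi(t_0)\le1.6,\quad t_0\le2.1,\quad
2\beta\gamma\le\omega\le2\gamma\bigr\}.
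\]

\begin{lemma}\label{L4}
If step $0$ of a bounded model orbit is a cut, then $(t_0,\omega)\in R$, steps
$1,\dots,4$ are free, and step $5$ is a cut.
\end{lemma}

\begin{proof}
Put $\theta_i=\alpha_i-1$. Always $\theta_i\le2\chi_i^2-1$. If step $i$ is a cut, or
if $\chi_{i-1}\ge1.6$, then $\theta_i\ge0.6$. At a cut,
\begin{equation}\label{cut}
t_{i+1}=(\omega-1)t_i+\omega/t_i\ge0.6\,t_i+1.6/t_i\ge\sqrt{3.84}.
\end{equation}

\emph{Claim 1. If $\chi_0\le1.6$, $\theta_0\ge0.6$ and $t_1\ge1.48$, then steps
$1,\dots,4$ are free.} Steps 1 and 2 are free because $\chi_0,\chi_1<1.9$. Then
$t_3=p(t_1)t_2<t_2$, so $\chi_2<\chi_3$ and step 3 is free. Next
$t_4=p(t_1)q(t_2)<p(t_1)$, so
\[
\frac{t_4^2}{t_3}<\frac{p(t_1)}{t_2}=\frac{1+\chi_0}{(1+\chi_1)\theta_0^2t_1}.
\]
This is at most $1/(0.36\cdot1.48)<1.9$ if $\theta_0\le1$, and at most $1.3/1.48$
otherwise. Hence $\chi_3<1+1/t_3<1.9\chi_4^2$, and step 4 is free. We record that
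\[
t_2=\theta_0q(t_0),\qquad t_3=p(t_0)q(t_1),\qquad t_4<p(t_1),\qquad
t_5=q(t_2)q(t_3)/t_2 .
\]

\emph{Claim 2. In a bounded orbit no index satisfies}
\begin{equation}\label{crest}
t_i\ge2.1,\qquad\theta_i\ge0.6,\qquad t_{i+1}\ge1.48 .
\end{equation}
Suppose that $i=0$ does. Claim 1 applies, and
\[
t_0t_2=\frac{\theta_0}{1+\chi_0}\le\frac{2\chi_0^2-1}{1+\chi_0}\le0.69 .
\]
Thus $t_2\le0.329$, while $t_3\le p(2.1)q(1.48)\le0.033$. It follows that
$t_5/t_0\ge0.723\cdot0.967/0.69>1.01$. Also $t_4<p(1.48)<0.21$, so
$\chi_4>4>2\chi_5^2$ and step 5 is a cut. By (\ref{cut}), index 5 satisfies
(\ref{crest}). Repeating the argument makes the orbit unbounded.

Now let step 0 be a cut. By Claim 2, $t_0<2.1$. If $\chi_0>1.6$, then $t_0<0.801$, so
$t_1\ge2.47$ by (\ref{cut}); since $\theta_1\ge0.6$, index 1 satisfies (\ref{crest}).
Hence $(t_0,\omega)\in R$. At every point of $R$, Claim 1 applies and
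\begin{equation}\label{bds}
s_0\ge0.625,\qquad s_1\ge0.89,\qquad t_3\le0.145,\qquad t_4\le0.123 .
\end{equation}
If step 5 were free, then $2\chi_5^2\ge\chi_4>8$, so $\theta_6\ge0.6$, while
$t_6=p(t_3)q(t_4)>5$. Index 6 would satisfy (\ref{crest}). So step 5 is a cut.
\end{proof}

\begin{lemma}\label{L5}
Consider the map $(\log t_0,\log\alpha_0)\mapsto(\log t_5,\log\chi_4)$ on $R$.
\begin{enumerate}
\item[(a)] Its absolute Jacobian exceeds $6.05$.
\item[(b)] On each level set of $t_5$, the function $\log\chi_4$ varies by at most
$5.8\log(1/\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In these coordinates one step has Jacobian $\frac{\alpha}{\alpha-1}(1-s^2)$. Since
$\alpha_i=1/s_{i-1}$ for $1\le i\le4$, the five steps have Jacobian
\[
J=(1+1/\theta_0)(1+s_0)(1+s_1)(1+s_2)(1+s_3)/(1+t_4^2).
\]
For every $t$ we have $2/(1+s)=1+q^2$ and $tq^2=q(1-q^2)/2<0.2$. As $q(t_0)>0.22$,
it follows that $1/\theta_0=q(t_0)/t_2>q(t_2)^2$, that is,
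$(1+1/\theta_0)(1+s_2)>2$. By (\ref{bds}),
$J>2\cdot1.625\cdot1.89\cdot0.985>6.05$.

For (b), put $\delta_i=d\log t_i$. By (\ref{cut}),
\[
\delta_1=D\,\delta_0+(1+1/\theta_0)\,d\log\omega,\qquad
D=\frac{(\omega-1)t_0^2-\omega}{(\omega-1)t_0^2+\omega}\le0.38,
\]
and $1+1/\theta_0\le2.04$. For $0\le i\le3$ we have
$\delta_{i+2}=\delta_{i+1}-(1+s_i)\delta_i$. With
$\eta=s_3(1+s_1)/(1+s_2+s_3)\in(0,1)$ this gives
\begin{align*}
\delta_4&=-(1+s_1)\delta_1-s_2\delta_2,\\
\frac{\delta_5}{1+s_2+s_3}&=\eta\delta_1-\delta_2=(1+s_0)\delta_0-(1-\eta)\delta_1 .
\end{align*}
So $t_5$ is strictly increasing in $t_0$ and strictly decreasing in $\omega$. Each of
its level sets in $R$ is therefore a graph over an interval of values of
$\log\omega$, of length at most $\log(1/\beta)$. On it $\delta_2=\eta\delta_1$ and
$\delta_0=(1-\eta)\delta_1/(1+s_0)$. Since $s_2\eta\le s_3\le0.145$,
\[
|d\log\chi_4|\le|\delta_4|\le2.145\,|\delta_1|
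\le\frac{2.145\cdot2.04}{1-0.38/1.625}\,|d\log\omega|\le5.8\,|d\log\omega| .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Slow runs exist.} Put $\zeta=(\log(\sqrt3\,t),\log(\alpha-1))$. The map
(\ref{blow}) sends $\zeta$ to $(\zeta_1+\zeta_2,-\frac32\zeta_1)+O(\|\zeta\|^2)$. Both
eigenvalues of the linear part have modulus $\sqrt{3/2}$. So for a suitable norm and
small $\delta,r_0$, the inverse $\Phi^{-1}$ maps
$W=\{\|\zeta\|\le\delta,\ 0<r\le r_0\}$ into $\{\|\zeta\|\le\delta\}$. In $W$ we have
$\alpha s^2\approx1/2$, so (\ref{arm}) and (\ref{slow}) hold. Fix a small
$\bar\phi>0$. Starting in $W$ with $r$ arbitrarily small, iterate $\Phi^{-1}$ until
$\phi\in[\bar\phi,2\bar\phi]$. This takes arbitrarily many steps. A limit of the
endpoints is a state whose whole forward orbit lies in $W$, and it generates a slow
run.

\emph{Slow states form a null set.} We use the following consequence of the change
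of variables formula. Let $Z$ be a Borel set of finite measure, and let $F:Z\to Z$
agree, on each of finitely many Borel pieces, with a diffeomorphism of Jacobian at
least $J$. If each point has at most $N$ preimages in $Z$, then $J|Z|\le N|Z|$. So
$|Z|=0$ when $N<J$.

Consider first a slow run with finitely many cuts. For some integer $L$ and every
$\delta>0$, its states $(x_k,\alpha_k)$ eventually stay in
\[
\{0<r\le\delta,\quad 1/L\le t\le L,\quad 1/L\le\alpha-1\le L\}.
\]
Let $Z_L$ be the set of states whose forward $\Phi$-orbit stays in this region, with
$\delta=\delta(L)$ small. In the coordinates $\log t$ and $\log(\alpha-1)$, the
Jacobian of $\Phi$ at $r=0$ is $1+s$. So on $Z_L$ the map $\Phi$ is injective and its
Jacobian exceeds a constant larger than $1$. Hence $|Z_L|=0$.

Consider next a slow run with infinitely many cuts. Let $U$ be a small neighbourhood
of the compact set $\{r=0,\ (t,\alpha s^2)\in R\}$. By Lemma \ref{L4}, every late cut
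has its state in $U$ and is followed by four free steps and a cut. Let $Z$ be the set
of states in $U$, with $r>0$, from which this pattern continues forever. The return
map $F:Z\to Z$ is $\Phi^5$ followed by $\alpha\mapsto\beta^j\alpha$, where $j$ takes
finitely many values. This scaling preserves $d\log\alpha$. By Lemma \ref{L5}(a), the
Jacobian of $F$ is at least $6.01$ when $U$ is small.

Since $\Phi^5$ is injective on $U$, distinct preimages of a point have distinct
values of $j$. If a point has seven preimages, two of them have the same $t_5$ and
values of $\log\hat\alpha_5$ that differ by at least $6\log(1/\beta)$. Were this
possible for arbitrarily small $U$, passing to a limit would contradict Lemma
\ref{L5}(b). So for small $U$ we may take $N=6$, and $|Z|=0$.

\emph{Initial data.} Every slow run reaches the null set $Z\cup\bigcup_LZ_L$. It does
so through one of countably many compositions of $\Phi$ and scalings of $\alpha$. As
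in proofs of saddle avoidance (see \cite{MB} for line search methods), it remains to
show that preimages of null sets under $\Phi$ are null. Replace the last component of
$\Phi$ by its square. Its Jacobian, multiplied by $\|G^+-G\|^4$, is then an analytic
function on the connected manifold $\{(x,\alpha):\alpha>0,\ \alpha\|g(x)\|<1\}$. By
(\ref{blow}) this function is not identically zero, so it vanishes only on a null
set. Elsewhere $\Phi$ is a local diffeomorphism.
\end{proof}

\section{Examples}

The following are H-eigenproblems, so $\B x^m=\sum x_i^m$. The conclusions follow
from the theorems; no new numerical experiments are reported.

{\it Example 1.} Let $\A x^m=\sum d_ix_i^m$ with $d_1<\dots<d_n$ and $m\ge4$. The unit
eigenvectors are $\pm e_j$. At $e_j$ the lowest form of $\phi$ is
$\sum_{i\ne j}(d_j-d_i)x_i^m$, so (\ref{S}) holds. In any run $g_k\to0$ and $f(x_k)$
increases, so the iterates approach one pair $\pm e_j$. The steps there are short,
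so the run converges, and by Theorem \ref{T1} it converges linearly. This covers
Example 5 of \cite{YYXS}, where $m=4$ and $d_i=(i-1)/i$, with the parameters used
there. By Section 2.1, an infinite GEAP run converging to $e_n$ in that example has
$\phi_k-\phi_{k+1}=O(\phi_k^{3/2})$, and hence $\phi_k\ge ck^{-2}$.

{\it Example 2.} For $n\ge3$, add one coupling term:
\[
\A x^4=\sum d_ix_i^4-\kappa\,x_{n-1}^2x_n^2,\qquad\kappa>0 .
\]
The largest eigenpair is still $(d_n,e_n)$. Condition (\ref{V}) holds with
$u=x_{n-1}e_{n-1}$, $h=2\kappa$ and $Q=\sum_{i\le n-2}(d_n-d_i)x_i^4$. However small
$\kappa$ is, the uniform rate of Example 1 is lost. With the parameters of Theorem
\ref{T3}, the linear rate survives for almost every start near $e_n$.

{\it Example 3.} Let $\A$ be the adjacency tensor of a disconnected $4$-uniform
hypergraph, so that $\A x^4=4\sum_e\prod_{i\in e}x_i$, summed over the edges. Suppose
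that one component is complete on $N\ge4$ vertices and that the other components have
smaller spectral radius. Then $\lambda=\binom{N-1}{3}$, and $x^*$ is constant on that
component and zero elsewhere. The form $\lambda\B x^4-\A x^4$ is the sum of a positive
definite quartic in the other variables and a symmetric quartic in these $N$
variables. At the all-ones vector $\mathbf{1}$, the Hessian of the latter is
$(12\lambda+4\binom{N-2}{2})I$ on $\mathbf{1}^\perp$. So (\ref{V}) holds with
$\dim E=N-1$, and Theorems \ref{T2} and \ref{T3} apply.

\section{Conclusion}

For the AG method, inequality (\ref{S}) plays the role that the Polyak--\L ojasiewicz
inequality plays for fixed stepsizes: it is necessary and sufficient for a uniform
linear rate. In the valleys (\ref{V}) it fails, and some runs are as slow as a
bounded-step method. With a suitable backtracking factor those runs form a null set,
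and no intermediate rate occurs.

Several cases remain open. Theorem \ref{T2} needs $\beta>1/(2(1-\rho))$, which just
excludes $\beta=1/2$. For that value a cut can land on the valley floor, and Lemma
\ref{L2} no longer applies. We have also not determined the typical rate when the
Hessian has several distinct nonzero eigenvalues, when the valley floor is curved at
second order, or when the growth along the floor has order greater than four.

\end{document}
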